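# Sharp Thresholds for High-Dimensional Discriminant Analysis with Unknown Margins and a Common Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two high-dimensional normal classes with nearly compound symmetric covariance matrices can be separated perfectly in the limit if their pooled residual variances differ by a fixed amount (Wu, Qin and Zhu, 2019). We determine how small this gap may be, and we allow each coordinate to be distorted by an unknown increasing function. With $n$ observations per class and effective dimension $m$, the threshold is $m^{-1/2}+(mn)^{-1/4}$. It falls to $m^{-1/2}$, the threshold of the Bayes rule, under the usual normalization of the semiparametric model. One rank-based rule attains both thresholds once $n$ exceeds a multiple of $\ln m$, and we prove matching lower bounds. For a fixed gap, its error vanishes however fast the dimension grows.

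## 1. Introduction

This paper concerns two equally likely classes of vectors in $\mathbb R^p$. Class $i$ supplies $n_i$ independent training observations, and $n=\min(n_1,n_2)$. The error $R$ of a rule is the probability that it misclassifies a new observation $\mathbf x$, averaged over the training data and any randomization. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 1.1 Quadratic discriminant analysis (QDA) by pooling

Suppose first that class $i$ is $N(\boldsymbol\mu_i,\Sigma_i)$. Let $a_i$ and $r_i$ be the averages of the diagonal and off-diagonal entries of $\Sigma_i$, and let $A_i=(a_i-r_i)I_p+r_i\mathbf 1\mathbf 1'$. The ppQDA rule of Wu, Qin and Zhu (2019) chooses class 1 when

$$\widehat Q=\ln(|\widehat A_1|/|\widehat A_2|)+(\mathbf x-\widehat{\boldsymbol\mu}_1)'\widehat A_1^{-1}(\mathbf x-\widehat{\boldsymbol\mu}_1)-(\mathbf x-\widehat{\boldsymbol\mu}_2)'\widehat A_2^{-1}(\mathbf x-\widehat{\boldsymbol\mu}_2)\le0,$$

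where hats denote sample versions. Their Theorem 1 shows that its error vanishes as $n,p\to\infty$. It assumes bounded entries in $\Sigma_i$,

$$|(a_1-r_1)-(a_2-r_2)|>\delta_0>0,\qquad \|\Sigma_i-A_i\|_F=o(p),\tag{1.1}$$

and further conditions on sample sizes, nondegeneracy and column sums.

Other authors have allowed smaller gaps. Aoshima and Yata (2019) treated a broad family of quadratic rules under moment conditions. For equal means, $\Sigma_1=I_p$ and $\Sigma_2=(1+\vartheta)I_p$, their condition (C-i) requires $\vartheta\gg(pn)^{-1/4}$. Wang, Wu and Yao (2021) found phase diagrams for normal classes with known or sparse precision matrices and $n$ a power of $p$. With known matrices, they reach the boundary $p^{-1/2}$ for diagonal differences. Strongly spiked covariance matrices were considered by Ishii, Yata and Aoshima (2022), and random projections by Deb, Mukhopadhyay and Dutta (2025). All these rules use the numerical values of the observations.

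### 1.2 Unknown margins

Following Lin and Jeon (2003), one may assume only that the data become normal after unknown coordinatewise transformations. Mai and Zou (2015) and Cai and Zhang (2021) studied this model under sparsity.

Wu, Qin and Zhu (2019, Theorem 3) obtained vanishing error without sparsity. They needed a fixed separation, $\ln p=O(n^{1/3-\theta})$ for some $\theta>0$, and bounded eigenvalues. The last condition excludes a fixed $r_i>0$, and they left the semiparametric counterpart of their Theorem 1 open.

The coordinatewise rules of Ray Choudhury et al. (2023) need no moments and work for fixed $n$. Their theory assumes weak dependence and a nonvanishing difference between the margins.

### 1.3 Outline and summary

We treat unknown margins, a strong common factor and a vanishing gap together, and we find the exact order of the smallest usable gap. To our knowledge, no earlier result does so. Section 2 gives the rule and its guarantees, and Section 3 gives the lower bounds. Section 4 shows that the rule can succeed where ppQDA fails, even for normal data. Section 5 concludes. The proofs are in the Supplementary Materials.

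## 2. Discriminant analysis by pooling ranks

### 2.1 Some basic conditions

Our standing assumption is the following.

**(D)** There are strictly increasing functions $h_1,\dots,h_p$ such that $\mathbf z=(h_1(x_1),\dots,h_p(x_p))'\sim N(\boldsymbol\mu_i,\Sigma_i)$ in class $i$, with $\Sigma_i$ positive definite.

All parameters now refer to $\mathbf z$. Put $P=I_p-p^{-1}\mathbf 1\mathbf 1'$ and

$$d_{ij}=(P\Sigma_iP)_{jj},\qquad b_i=p^{-1}\sum_jd_{ij}=(1-p^{-1})(a_i-r_i),\qquad \boldsymbol\nu=P(\boldsymbol\mu_2-\boldsymbol\mu_1).$$

We measure separation by

$$\delta=|b_1-b_2|\qquad\text{and}\qquad\rho=\Big[p^{-1}\sum_j\{\nu_j^2+(d_{1j}-d_{2j})^2\}\Big]^{1/2}\ge\delta .$$

Apart from the factor $1-p^{-1}$, $\delta$ is the gap in (1.1). For a constant $K\ge1$ and an integer $1\le m\le p$, consider these conditions for $i=1,2$.

**(E.1)** The diagonal entries of $\Sigma_i$ and $P\Sigma_iP$ lie in $[1/K,K]$, and $|\mu_{1j}-\mu_{2j}|\le K$ for all $j$.

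**(E.2)** $\|P\Sigma_iP\|\le Kp/m$.

We call $m$ the effective dimension.

### 2.2 Main method: rpDA

We call the following rule rank-pooling discriminant analysis (rpDA). Label class 1 by $s=1$ and class 2 by $s=-1$, and set $\operatorname{sign}0=1$. Let $n\ge5$ and $N=\lfloor(n-2)/3\rfloor$.

Set aside two observations from class 1 as *references*. Let $y_j^-<y_j^+$ be their ordered $j$th coordinates. Toss $3N$ fair coins, and for each toss take an unused observation from the class it indicates. This gives $3N$ independent copies of $(s,\mathbf x)$. Split them into three blocks of size $N$.

Define an unpooled and a pooled feature vector,

$$\phi^{\rm u}(\mathbf x)=\frac1{\sqrt{2p}}\big(1\{x_j>y_j^-\},1\{x_j>y_j^+\}\big)_{j\le p},\qquad \phi^{\rm p}(\mathbf x)=\frac1{\sqrt2}(U^-,U^+),$$

where $U^\pm=p^{-1}\sum_j1\{x_j>y_j^\pm\}$. Let $L=(U^-+U^+)/2$. For either feature vector, $L=\langle e,\phi\rangle$, where $e$ is the unit vector with equal positive entries.

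For each $(J,D)\in\{1,\dots,N\}^2$, use block 1 to build three linear spaces of functions.

*The unpooled and pooled spaces.* Take $\phi=\phi^{\rm u}$ or $\phi^{\rm p}$, and divide $[0,1]$ into $J$ equal intervals $I$. Among observations with $L_k\in I$, regress $s_k$ on polynomials in $L_k$ of degree less than $D$. Call the fit $\widehat q_I$ and the residuals $v_k$, and put

$$\widehat\theta_I=N^{-1}\sum_{k:L_k\in I}v_k\phi_k .$$

The space consists of the functions that equal

$$q_I(L)+c_I\langle\phi,\widehat\theta_I\rangle+\tilde c_I\operatorname{sign}\widehat q_I(L)\tag{2.1}$$

on each set $\{L\in I\}$, with $\deg q_I<D$ and $c_I,\tilde c_I\in\mathbb R$. Its dimension is at most $J(D+2)$.

*The histogram space.* Draw $J$ coordinates uniformly with replacement. Cut each of these axes at the values taken by the first $D$ observations of block 1. The space consists of the functions that are constant on the resulting cells.

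In each space, fit $s$ by least squares on block 2, taking the solution of minimum norm. The sign of the fit is a *candidate*. The rpDA rule is the candidate that makes the fewest errors on block 3. It uses only coordinatewise ranks and needs no knowledge of $K$, $m$ or the gap.

Write $\tau_{m,n}=m^{-1/2}+(mn)^{-1/4}$.

**Theorem 1.** *For every $K\ge1$ and $\alpha\in(0,1)$ there is a constant $C_0=C_0(K,\alpha)$ with the following property. Under (D), (E.1) and (E.2), rpDA has $R\le\alpha$ if either*

*(a) $\rho\ge C_0(\tau_{m,n}+e^{-n/C_0})$, which holds in particular if $\delta$ satisfies this inequality; or*

*(b) $\Sigma_1$ has constant diagonal and $\delta\ge C_0(m^{-1/2}+e^{-n/C_0})$.*

*Hence, if $n/\ln m\to\infty$, then $R\to0$ whenever $\delta/\tau_{m,n}\to\infty$. With constant diagonal, $\delta\sqrt m\to\infty$ suffices.*

**Remark 1.** If $\Sigma_i$ is a multiple of $\mathbf 1\mathbf 1'$ plus a matrix of bounded norm, we may take $m=p$. In general, $PA_iP=(a_i-r_i)P$ gives

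$$\|P\Sigma_iP\|\le|a_i-r_i|+\|\Sigma_i-A_i\|_F.\tag{2.2}$$

The second part of (1.1) therefore gives (E.2) with $m\to\infty$.

**Remark 2.** Wu, Qin and Zhu (2019, Section 3) scale the $h_j$ so that $\Sigma_1$ has unit diagonal, and impose their conditions after this scaling. Part (b) covers that formulation. For example, take equal means and $\Sigma_i=(1-r_i)I_p+r_i\mathbf 1\mathbf 1'$ with $r_i\in[0,0.9]$. The two classes then have identical margins. Even so, $R\to0$ if $|r_1-r_2|\gg p^{-1/2}$ and $n\gg\ln p$.

**Remark 3.** Several ingredients of the rule are borrowed. Taking residuals on an index before estimating a contrast is the device of Robinson (1988). The statistic $U^+-U^-$ is a modified band depth (López-Pintado and Romo, 2009), and Arribas-Gil and Romo (2014) compared that depth with an average rank to detect outliers. The histogram candidates use the random subspaces of Ho (1998).

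### 2.3 Special case: a fixed gap

When the gap does not shrink, (E.1) can be dropped and several factors can be allowed.

**(F)** In class $i$, $\mathbf z-\boldsymbol\mu_i=\mathbf f+\boldsymbol\varepsilon$, where $\mathbf f$ lies in a nonrandom subspace of dimension at most a fixed $k$, and $\boldsymbol\varepsilon\sim N(0,\Theta_i)$. The diagonals of $\Sigma_i$ and $\Theta_i$ are bounded, $\|\Theta_i\|=o(p)$, and $\liminf p^{-1}|\operatorname{tr}\Theta_1-\operatorname{tr}\Theta_2|>0$.

**Theorem 2.** *Under (D) and (F), rpDA has $R\to0$ as $n,p\to\infty$, at any relative rate.*

**Remark 4.** Bounded entries and (1.1) imply (F): take $\boldsymbol\varepsilon=P(\mathbf z-\boldsymbol\mu_i)$ and use (2.2). Thus rpDA succeeds in every case covered by Theorem 1 of Wu, Qin and Zhu (2019), and it still does after arbitrary increasing distortions of the coordinates.

## 3. Optimality of the thresholds

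**Theorem 3.** *Let $K\ge8$, $16\le m\le p$, $n_1=n_2=n$ and $c\ge1$.*

*(a) If $c\tau_{m,n}\le1/2$, every rule has $R\ge e^{-8c^4}/4$ for some pair of classes satisfying (D), (E.1), (E.2) and $\delta\ge c\tau_{m,n}/16$.*

*(b) If $cm^{-1/2}\le1/2$, there is a pair satisfying (D), (E.1) and (E.2), with constant diagonals and $\delta\ge cm^{-1/2}/2$, whose Bayes error is at least $e^{-2c^2}/4$.*

**Remark 5.** Let $n_1=n_2$, $m\to\infty$ and $n/\ln m\to\infty$. By Theorems 1 and 3, the error can vanish uniformly over $\{\delta\ge\delta_*\}$, with $\delta_*\to0$, if and only if $\delta_*/\tau_{m,n}\to\infty$. With constant diagonal, the criterion is $\delta_*\sqrt m\to\infty$. In that case, knowing both distributions completely would not lower the threshold.

## 4. Discussion

The gain over ppQDA is present even when the data are normal and its working model is exact.

**Proposition 1.** *Let the classes be $N(0,I_p)$ and $N(0,(1+\vartheta)I_p)$, with $n_1=n_2=n\to\infty$ and $p^{-1/2}\ll\vartheta\ll(pn)^{-1/4}$. The error of ppQDA tends to $1/2$. If $n/\ln p\to\infty$, the error of rpDA tends to $0$.*

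The failure comes from noise in the estimated means, an effect also observed by Wang, Wu and Yao (2021). The pooled candidates of rpDA fit no parameter specific to a coordinate.

## 5. Conclusion

A fixed gap, normality and a bound on $p$ in terms of $n$ are all unnecessary for classification by pooling. Under (E.1) and (E.2), the smallest usable gap is now known up to constants whenever $n$ exceeds a multiple of $\ln m$.

We do not know whether the term $e^{-n/C_0}$ is needed for smaller $n$, and the sharp rates are proved for one strong factor only. Our guarantees concern rpDA, not the semiparametric plug-in version of ppQDA. We have not optimized the constants or studied numerical performance.

## Supplementary Materials

### S1. Outline of the main proofs

As the common factor varies, the mean feature vector of each class traces an analytic curve. The two curves may be far closer together than the spread of the data along them. Polynomials in $L$ remove the movement along the curves, with an error exponentially small in their degree. Proposition 2 makes this precise, and Theorem 1 follows by applying it to each feature vector.

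Hoeffding's inequality for the $3N^2$ candidates on block 3 gives

$$R(\text{rpDA})\le\min_{\text{candidates}}R+C\{\ln(2N)/N\}^{1/2}.\tag{S.1}$$

It is therefore enough to exhibit one good candidate.

### S2. Detailed proofs

#### S2.1 Three lemmas

The first lemma uses the leave-one-out argument of Forster and Warmuth (2002).

**Lemma 1.** *Let $\widehat f$ be a least squares fit of $s$, from $N$ independent observations, in a fixed space $\mathcal F$ of dimension at most $q$. Then*

$$\mathbb P(\operatorname{sign}\widehat f(\mathbf x)\ne s)\le\frac{2q}{N+1}+4\inf_{f\in\mathcal F}\mathbb E(s-f(\mathbf x))^2 .$$

*Proof.* Count $(s,\mathbf x)$ as observation $N+1$. Let $\Pi$ be the hat matrix of all $N+1$ points, $\pi$ its last diagonal entry, and $\mathbf s$ the label vector. If the last label is replaced by $\widehat f(\mathbf x)$, then $\widehat f$ is a least squares fit to all the points, with last residual zero. By linearity,

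$$\{(I-\Pi)\mathbf s\}_{N+1}=(1-\pi)(s-\widehat f(\mathbf x)).$$

An error forces $|s-\widehat f(\mathbf x)|\ge1$. Hence either $\pi>1/2$ or the left side is at least $1/2$ in absolute value. By exchangeability, $\mathbb E\pi\le q/(N+1)$, and the left side has second moment $\mathbb E\|(I-\Pi)\mathbf s\|^2/(N+1)\le\mathbb E(s-f(\mathbf x))^2$ for every $f\in\mathcal F$. Apply Markov's inequality. ∎

**Lemma 2.** *Let $\Xi$ have independent columns $\xi_1,\dots,\xi_N$, with $\|\xi_k\|\le1$ and $\mathbb Ee^{\langle w,\xi_k\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. Then $\mathbb E\|\Xi\|^2\le C(1+N\sigma^2)$ for an absolute constant $C$.*

*Proof.* Fix a unit vector $v\in\mathbb R^N$ and $x\ge2$. Put $X_k=\sum_{l\le k}v_l\xi_l$ and $M_k=\sum_{l\le k}v_l\langle X_{l-1},\xi_l\rangle$, so that $\|X_k\|^2\le1+2M_k$. Stop when $\|X_k\|^2$ first exceeds $x$. The stopped martingale is sub-Gaussian with variance proxy $\sigma^2x$, and it exceeds $x/4$ if stopping occurs. Thus $\mathbb P(\|\Xi v\|^2>x)\le e^{-x/(32\sigma^2)}$. A $1/2$-net of the sphere gives $\mathbb P(\|\Xi\|^2>4x)\le5^Ne^{-x/(32\sigma^2)}$. Integrating this tail bound proves the claim. ∎

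Under (E.1), we shift the $h_j$ so that $\boldsymbol\mu_1=0$. Put $\nu_{1j}=0$, $\nu_{2j}=\nu_j$ and $t=p^{-1}\sum_jz_j$. Then $|\nu_j|\le2K$. In each class, $t$ is normal with $|\mathbb Et|\le K$ and $\operatorname{Var}t\le K$.

**Lemma 3.** *Assume (E.1) and (E.2), and fix class $i$. The following hold with $C=C(K)$.*

*(a) Let $\mathrm{TV}_j$ be the total variation distance between the law of $z_j$ given $t$ and $N(\nu_{ij}+t,d_{ij})$. Then $\mathbb E\,p^{-1}\sum_j\mathrm{TV}_j^2\le C/m$.*

*(b) Suppose $\psi_j$ takes values in an interval of length $w_j$. Given $t$, the centered version of $\sum_j\psi_j(z_j)$ is sub-Gaussian with variance proxy $C(p/m)\sum_jw_j^2$.*

*(c) If $\Sigma_i$ has constant diagonal, then $p^{-1}\sum_j(d_{ij}-b_i)^2\le C/m$.*

*Proof.* Let $f$ be $t$ standardized. Gaussian regression gives

$$z_j=\nu_{ij}+t+g_jf+\varepsilon_j,\qquad P\Sigma_iP=\mathbf g\mathbf g'+\Theta,$$

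where $\boldsymbol\varepsilon\sim N(0,\Theta)$ is independent of $t$. Both $\|\mathbf g\|^2$ and $\|\Theta\|$ are at most $Kp/m$. Call $j$ exceptional if $g_j^2>d_{ij}/2$. There are at most $2K^2p/m$ exceptional indices.

(a) Given $t$, $z_j\sim N(\nu_{ij}+t+g_jf,\ d_{ij}-g_j^2)$. If $j$ is not exceptional, both variances being compared lie in $[1/(2K),K]$, so $\mathrm{TV}_j\le C|g_j|(1+|f|)$. For exceptional $j$, the same bound follows from $\mathrm{TV}_j\le1$. Square and average.

(b) Discard coordinates with $\Theta_{jj}=0$. The exceptional and nonexceptional diagonal blocks of the correlation matrix of $\boldsymbol\varepsilon$ each have norm at most $2K^2p/m$. Hence $\Theta\preceq q\operatorname{diag}\Theta$ with $q=4K^2p/m$. Under this matrix inequality, Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that

$$\mathbb E\prod_jF_j(\varepsilon_j)\le\prod_j\{\mathbb EF_j(\varepsilon_j)^q\}^{1/q}$$

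for nonnegative measurable $F_j$. Apply it, given $t$, to the exponentials of multiples of the centered $\psi_j$, and use Hoeffding's lemma.

(c) We have $(\Sigma_i)_{jj}=\operatorname{Var}t+2(\operatorname{Var}t)^{1/2}g_j+d_{ij}$. So $d_{ij}$ differs from a constant by $2(\operatorname{Var}t)^{1/2}g_j$. ∎

#### S2.2 Classification between two curves

Let $s$ be a fair sign, with corresponding class $i$. Suppose that

$$\phi=G_i(t)+u+\xi,\qquad L=\langle e,\phi\rangle\in[0,1],$$

where $t$ is a real random variable, $e$ is a unit vector, and $G_1,G_2$ are nonrandom curves. Assume the following for some $B\ge1$ and $M,\gamma>0$.

**(G.1)** $\mathbb E\|u\|^2\le\kappa^2$, $\|\xi\|\le1$, and $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$.

**(G.2)** The $G_i$ extend analytically to $\{|\operatorname{Im}t|<1\}$, where $\|G_i\|\le B$ and $\|G_1-G_2\|\le B\gamma$.

**(G.3)** Each $\lambda_i=\langle e,G_i\rangle$ is strictly increasing on $\mathbb R$. For $t,\tilde t\in[-M-1,M+1]$, its derivative satisfies $\dot\lambda_i(t)\ge1/B$, and $\|G_1(t)-G_2(\tilde t)\|\ge\gamma/B$.

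**Proposition 2.** *For each $\alpha>0$ there is $C_*=C_*(\alpha,B)$ with the following property. If*

$$\gamma\ge C_*\{\kappa+\sigma+(\sigma^2/N)^{1/4}+e^{-N/C_*}\},$$

*then the candidate based on (2.1) has error at most $\alpha+16\,\mathbb P(|t|>M)$, for a pair $(J,D)$ depending only on $(\alpha,B,N)$.*

*Proof.* Here $C$ depends only on $B$, and $C_J$ depends only on $B$ and $J$. Note that $\gamma\le2B^2$. Put $\eta=\kappa+\sigma+e^{-D}$. Our final choices will ensure $\eta\le\gamma$.

*Step 1: parametrizing the curves by $L$.* Cauchy's estimates bound the first two derivatives of $G_i$ by $2B$ and $8B$ on $\{|\operatorname{Im}t|\le1/2\}$. So $\operatorname{Re}\dot\lambda_i\ge1/(2B)$ on the convex set

$$\Omega=\{|\operatorname{Re}t|<M+1,\ |\operatorname{Im}t|<1/(16B^2)\}.$$

It follows that $|\lambda_i(t)-\lambda_i(\tilde t)|\ge|t-\tilde t|/(2B)$ on $\Omega$. Thus $\lambda_i$ has an analytic inverse on $\lambda_i(\Omega)$, which is real at real points. By the open mapping theorem, $\lambda_i(\Omega)$ contains the open disc of radius $2r$ about each point of $\lambda_i([-M,M])$, where $r=1/(64B^3)$.

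Take $J\ge2/r$. Call $I$ *regular* if its midpoint $\ell_I$ lies within $2/J$ of both sets $\lambda_i([-M,M])$. For regular $I$, both functions $H_i=G_i\circ\lambda_i^{-1}$ are analytic on the disc of radius $r$ about $\ell_I$. Put $\Delta=(H_1-H_2)/2$ and $\Delta_I=\Delta(\ell_I)$.

For $\ell$ in this disc and $t_i=\lambda_i^{-1}(\ell)$,

$$|t_1-t_2|\le2B|\lambda_2(t_2)-\lambda_1(t_2)|\le2B^2\gamma .$$

Hence $\|\Delta\|\le C\gamma$ on the disc. By (G.3), $\|\Delta_I\|\ge\gamma/(2B)$. Let $T_I$ be the Taylor polynomial of $(H_1+H_2)/2$ at $\ell_I$ of degree $D-1$. Since $|\ell-\ell_I|\le1/(2J)\le r/4$ on $I$, Cauchy's estimates give

$$\|\Delta-\Delta_I\|\le C\gamma/J,\qquad\|(H_1+H_2)/2-T_I\|\le Ce^{-D}\qquad\text{on }I.$$

If $L$ lies in a regular interval, then $\|G_i(t)-H_i(L)\|\le C|\lambda_i(t)-L|$. Indeed, when $|\lambda_i(t)-L|<r/2$, the point $\lambda_i(t)$ lies in the disc and $G_i(t)=H_i(\lambda_i(t))$. Otherwise the bound $2B$ suffices. Also, $\mathbb E(\lambda_i(t)-L)^2\le2\eta^2$. On regular intervals we may therefore write

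$$\phi=T_I(L)+s\Delta(L)+\xi+\tilde u,\qquad\mathbb E\|\tilde u\|^2\le C\eta^2,\tag{S.2}$$

where $\tilde u$ is set to zero on the other intervals.

We now construct a function $f$ of the form (2.1) that is close to $s$. Expectations are over block 1 and an independent new observation. Put $\beta=J^{-3/2}$ and

$$V_I=N^{-1}\sum_{L_k\in I}v_k^2=N^{-1}\sum_{L_k\in I}v_ks_k .$$

*Step 2: intervals where $L$ suffices.* If $I$ is not regular, then for one of the classes, $L\in I$ forces $|t|>M$ or $|L-\lambda_i(t)|>1/J$. Let $f$ on $I$ be the label of the other class. Together, these intervals contribute at most $4\mathbb P(|t|>M)+8J^2\eta^2$ to $\mathbb E(s-f)^2$.

If $I$ is regular and $V_I<\beta$, take $f=\operatorname{sign}\widehat q_I(L)$. Every point of block 1 that it misclassifies has $v_k^2\ge1$, so there are fewer than $\beta N$ such points in $I$. The sets $\{L\in I,\ \operatorname{sign}q(L)\ne s\}$ with $\deg q<D$ have VC dimension at most $D$. The expected largest deviation between their empirical and true probabilities is thus at most $C\sqrt{D/N}$ (Vershynin, 2018, Theorem 8.3.23). These intervals contribute at most $4J^{-1/2}+CJ\sqrt{D/N}$.

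*Step 3: the remaining intervals.* Let $I$ be regular with $V_I\ge\beta$. The residuals are orthogonal to polynomials of degree less than $D$. By (S.2),

$$\theta_I:=\widehat\theta_I/V_I=\Delta_I+w_I+\zeta_I,$$

where

$$w_I=\frac1{NV_I}\sum_{L_k\in I}v_k\big[s_k\{\Delta(L_k)-\Delta_I\}+\tilde u_k\big],\qquad\zeta_I=\frac1{NV_I}\sum_{L_k\in I}v_k\xi_k .$$

The weights $v_k/(NV_I)$ depend on the $\xi_k$, so we use only that their Euclidean norm is at most $(N\beta)^{-1/2}$. This gives, for every vector $g$,

$$\|w_I\|^2\le W:=C\gamma^2J^{-1/2}+\frac2{N\beta}\sum_{k\le N}\|\tilde u_k\|^2,\qquad\|\zeta_I\|^2\le\frac{\|\Xi\|^2}{N\beta},\qquad\langle g,\zeta_I\rangle^2\le\frac1{N\beta}\sum_{k\le N}\langle g,\xi_k\rangle^2 .$$

None of these bounds depends on $I$, and $\mathbb EW\le C\gamma^2J^{-1/2}+C_J\eta^2$.

On $I$, take $f=\langle\phi-T_I(L),\theta_I\rangle/\|\Delta_I\|^2$, which has the form (2.1). By (S.2), $\|\Delta_I\|^2(f-s)$ is the sum of the six terms below. The table bounds their second moments on the event that $L$ lies in an interval of this step. It uses the independence of the new observation from block 1. The last line also uses Lemma 2 and a sum over the intervals.

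| Term | Bound on second moment |
|---|---|
| $s\langle\Delta(L)-\Delta_I,\Delta_I\rangle$ | $C\gamma^4J^{-2}$ |
| $s\langle\Delta(L),w_I\rangle$ | $C\gamma^2\,\mathbb EW$ |
| $s\langle\Delta(L),\zeta_I\rangle$ | $C_J\gamma^2\sigma^2$ |
| $\langle\tilde u,\Delta_I+w_I\rangle$ | $C\eta^2(\gamma^2+\mathbb EW)$ |
| $\langle\tilde u,\zeta_I\rangle$ | $C_J\eta^2\sigma^2$ |
| $\langle\xi,\theta_I\rangle$ | $C_J\sigma^2(\gamma^2+\mathbb EW+\sigma^2+N^{-1})$ |

*Step 4: choosing $J$ and $D$.* Combine Steps 2 and 3, using $\|\Delta_I\|\ge\gamma/(2B)$ and $\sigma\le\eta\le\gamma\le2B^2$. Lemma 1, applied given block 1, bounds the error by

$$16\,\mathbb P(|t|>M)+CJ^{-1/2}+C_J\Big\{\sqrt{\frac DN}+\frac{\eta^2}{\gamma^2}+\frac{\sigma^2}{N\gamma^4}\Big\}.$$

Choose first $J$ large, then $D=\lceil c_*N\rceil$ with $c_*$ small, and finally $C_*$ large. The hypothesis forces $N\ge C_*\ln\{C_*/(2B^2)\}$. So $J,D\le N$, $\eta\le\gamma$, and the terms after the first add up to at most $\alpha$. ∎

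#### S2.3 Proof of Theorem 1(a)

In this subsection and the next, constants depend only on $K$ and $\alpha$. Choose $M$ so that $16\,\mathbb P(|t|>M)\le\alpha/4$. Condition on the references, and put $c_j^\pm=h_j(y_j^\pm)$. For $\phi=\phi^{\rm u}$, define

$$G_i(t)=\frac1{\sqrt{2p}}\Big(\Phi\Big(\frac{\nu_{ij}+t-c_j^\pm}{\sqrt{d_{ij}}}\Big)\Big)_{j,\pm},\qquad\xi=\phi-\mathbb E(\phi\mid s,t),\qquad u=\mathbb E(\phi\mid s,t)-G_i(t),$$

where $\Phi$ is the standard normal distribution function.

Lemma 3(a) and (b) give (G.1) with $\kappa=\sigma=Cm^{-1/2}$. The functions $\Phi(w)$, $\dot\Phi(w)$ and $w\dot\Phi(w)$ are bounded on $\{|\operatorname{Im}w|\le\sqrt K\}$. Differentiating in $(\nu_{ij},d_{ij})$ therefore gives (G.2) with $\gamma=\rho$.

For (G.3), let

$$\mathcal G=\{j:\ |c_j^\pm|\le A,\ c_j^+-c_j^-\ge1/A\}.$$

By (E.1), we can choose $A$ so that $\mathbb P(j\notin\mathcal G)\le\alpha/32$ for every $j$. Consider the three sums

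$$\sum_j1,\qquad\sum_j(d_{1j}-d_{2j})^2,\qquad\sum_{j,l}(\nu_j-\nu_l)^2=2p\|\boldsymbol\nu\|^2 .$$

By Markov's inequality, with probability at least $1-\alpha/4$ each sum keeps at least half its value when its indices are restricted to $\mathcal G$. We work on this event. The first sum gives $\dot\lambda_i\ge c>0$ on $[-M-1,M+1]$.

For $j\in\mathcal G$, the numbers $w^\pm=(\mu-c_j^\pm)/\sqrt d$ determine $(\mu,d)$ through

$$d^{-1/2}=\frac{w^--w^+}{c_j^+-c_j^-},\qquad\mu=c_j^-+\sqrt d\,w^- .$$

So $(\mu,d)\mapsto(\Phi(w^-),\Phi(w^+))$ has a uniformly Lipschitz inverse when $|\mu|\le M+1+2K$ and $d\in[1/K,K]$. For $|t|,|\tilde t|\le M+1$, this gives

$$\|G_1(t)-G_2(\tilde t)\|^2\ge\frac cp\sum_{j\in\mathcal G}\{(\nu_j+\tilde t-t)^2+(d_{1j}-d_{2j})^2\}\ge c\rho^2/2 .$$

The last step uses $\sum_{j\in\mathcal G}(\nu_j+x)^2\ge(2p)^{-1}\sum_{j,l\in\mathcal G}(\nu_j-\nu_l)^2$, valid for every real $x$. Thus (G.3) holds.

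Apply Proposition 2 with $\alpha/4$, noting that $N\ge n/7$. For large $C_0$, one unpooled candidate has unconditional error at most $3\alpha/4$. Since $\rho\le3K$, the hypothesis also forces $n$ to be large. The last term in (S.1) is then at most $\alpha/4$. ∎

#### S2.4 Proof of Theorem 1(b)

Let $t_{(1)},t_{(2)}$ be the values of $t$ for the two references. Given these values, let $c^-<c^+$ be the order statistics of independent $N(t_{(1)},b_1)$ and $N(t_{(2)},b_1)$ variables. Let $\Psi^\pm(\cdot,b)$ be the distribution function of $c^\pm+\sqrt b\,Z$, where $Z$ is an independent standard normal variable. For $\phi=\phi^{\rm p}$, take

$$G_i(t)=2^{-1/2}\big(\Psi^-(t,b_i),\Psi^+(t,b_i)\big),\qquad\xi=0,\qquad u=\phi-G_i(t).$$

*Condition (G.1).* Given $(s,t,t_{(1)},t_{(2)})$, each $U^\pm$ is a function of three independent vectors. By the Efron–Stein inequality and Lemma 3(b), its conditional variance is at most $C/m$.

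In its conditional mean, replace the three laws in coordinate $j$ by

$$N(t+\nu_{ij},d_{ij}),\qquad N(t_{(1)},d_{1j}),\qquad N(t_{(2)},d_{1j}).$$

By Lemma 3(a), the mean square of the resulting change is at most $C/m$.

Next, expand the $j$th probability in $(\nu_{ij},d_{ij},d_{1j})$ about $(0,b_i,b_1)$. Its second derivatives are uniformly bounded, because it is the integral of an indicator against normal densities with variances in $[1/K,K]$. The linear terms average to zero over $j$. By Lemma 3(c), the average remainder is at most $C(\rho^2+1/m)$.

Hence $\mathbb E\|u\|^2\le C(1/m+\rho^4)$, where the expectation includes the references. With probability at least $1-\alpha/4$, the references therefore satisfy $|t_{(1)}|,|t_{(2)}|\le C$, and (G.1) holds given them with $\sigma=0$ and $\kappa=C(m^{-1/2}+\rho^2)$.

*Condition (G.2).* We have $\Psi^\pm(t,b)=\mathbb E\,\Phi\{(t-c^\pm)/\sqrt b\}$. The argument of S2.3 gives (G.2) with $\gamma=\delta$.

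*Condition (G.3).* The lower bound on $\dot\lambda_i$ follows from positivity and compactness. To separate the curves, define $T(x,b)$ by $\Psi^-(T(x,b),b)=x$, and put $\Lambda(x,b)=\Psi^+(T(x,b),b)$. Write $f_\pm=\partial_t\Psi^\pm$. The heat equation $\partial_b\Psi^\pm=\tfrac12\partial_t^2\Psi^\pm$ gives, at $t=T(x,b)$,

$$\partial_b\Lambda=\frac{f_+}2\Big(\frac{\partial_tf_+}{f_+}-\frac{\partial_tf_-}{f_-}\Big)=\frac{f_+}{2b}\Big\{\mathbb E(c^+\mid c^++\sqrt bZ=t)-\mathbb E(c^-\mid c^-+\sqrt bZ=t)\Big\}.$$

Let $F_l$ and $f_l$ be the distribution function and density of $N(t_{(l)},b_1)$. The density of $c^+$ divided by that of $c^-$ is

$$\frac{F_1/f_1+F_2/f_2}{(1-F_1)/f_1+(1-F_2)/f_2}.$$

This is strictly increasing, because the normal Mills ratio is strictly decreasing. The two conditional laws in the preceding display thus have a strictly increasing density ratio, so $\partial_b\Lambda>0$.

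For some $x_0>0$, all values $\Psi^-(t,b_i)$ with $|t|\le M+1$ lie in $[x_0,1-x_0]$. By compactness in $(x,b,b_1,t_{(1)},t_{(2)})$, we have $\partial_b\Lambda\ge c>0$ and $|\partial_x\Lambda|\le C$ on $[x_0,1-x_0]\times[1/K,K]$. With $x_1=\Psi^-(t,b_1)$ and $x_2=\Psi^-(\tilde t,b_2)$,

$$c\delta\le|\Lambda(x_1,b_1)-\Lambda(x_2,b_2)|+C|x_1-x_2|\le C'\|G_1(t)-G_2(\tilde t)\| .$$

This proves (G.3).

*Conclusion.* As in S2.3, Proposition 2 and (S.1) give $R\le\alpha$ whenever

$$\delta\ge C_1(m^{-1/2}+\rho^2+e^{-n/C_1}).$$

Take $C_0\ge2C_1$. If $\rho^2\le\delta/(2C_1)$, the hypothesis of (b) implies this inequality. Otherwise,

$$\rho\ge\{C_0/(2C_1)\}^{1/2}\max\{m^{-1/4},e^{-n/(2C_0)}\}.$$

Since $\tau_{m,n}\le2m^{-1/4}$, part (a) applies when $C_0$ is large compared with the constant obtained there. ∎

#### S2.5 Proof of Theorem 2

Fix $\alpha>0$, and let $S$ be the $J$ coordinates of a histogram candidate. In $\mathbb R^J$, let $\Pi$ project onto the span of the restrictions to $S$ of $\boldsymbol\mu_1$, $\boldsymbol\mu_2$ and the two subspaces in (F). Its rank is at most $2k+2$. Put $T=J^{-1/2}\|(I-\Pi)\mathbf z_S\|$. In class $i$,

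$$T^2=J^{-1}\|\boldsymbol\varepsilon_S\|^2-J^{-1}\|\Pi\boldsymbol\varepsilon_S\|^2 .$$

Let $\Theta_S$ be the covariance matrix of $\boldsymbol\varepsilon_S$ given $S$. Conditionally on $S$, the first term has mean $\operatorname{tr}\Theta_S/J$ and variance $2\|\Theta_S\|_F^2/J^2$. The second has mean at most $(2k+2)\|\Theta_S\|_F/J$. Moreover, $\operatorname{tr}\Theta_S/J$ has mean $\operatorname{tr}\Theta_i/p$ and variance $O(1/J)$, and

$$\mathbb E\|\Theta_S\|_F^2/J^2\le C/J+\|\Theta_i\|_F^2/p^2\le C(1/J+\|\Theta_i\|/p).$$

Put $T_i=(\operatorname{tr}\Theta_i/p)^{1/2}$, and choose $\epsilon>0$ with $4\epsilon<\liminf|T_1-T_2|$. By these bounds we can fix $J$ so that, for large $p$, $|T-T_i|\le\epsilon$ with probability at least $1-\alpha$.

Suppose $z_j$ lies within $A$ standard deviations of its class mean. Since the variances are bounded, a training observation falls in $(z_j,z_j+\epsilon/2)$ with probability at least some $c(A,\epsilon)>0$. The same holds on the left of $z_j$. Choose $A$ and then $D$, neither depending on $n$ or $p$, so that with probability at least $1-\alpha$ the cell containing $\mathbf z_S$ has all sides at most $\epsilon$ on the scale of $\mathbf z$.

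On such a cell, $T$ varies by at most $\epsilon$. Label each cell according to which $T_i$ is closer to the value of $T$ at one of its points. This function $f$ has $\mathbb E(s-f)^2\le8\alpha$. By Lemma 1, the candidate has error at most $2(D+1)^J/(N+1)+32\alpha$. Now use (S.1), let $n,p\to\infty$, and then let $\alpha\to0$. ∎

#### S2.6 Proof of Theorem 3

We use a random-sign prior, as is standard in minimax testing; see Gerber and Polyanskiy (2022) for related bounds with separate training and test samples.

Split the coordinates into $m$ nonempty groups of size at most $2p/m$, and let $l(j)$ be the group of $j$. Fix $0<\vartheta\le1/2$ and signs $\chi_1,\dots,\chi_m$. Generate

$$x_j=W_{l(j)}+\varepsilon_j,\qquad W_l\sim N\big(0,(1+s\vartheta\chi_l)/2\big),\qquad\varepsilon_j\sim N(0,1/2),$$

with all variables independent given $s$.

Choose a sign carried by at least half of the coordinates. Let $\omega_j=1$ if $\chi_{l(j)}$ is that sign, and $\omega_j=2^{-1/2}$ otherwise. Take $h_j(x)=\omega_jx$. The eigenvalues of $\Sigma_i$ lie in $[1/4,2p/m]$, its diagonal entries are at most $5/4$, and $d_{ij}\in[1/8,5]$. So (D), (E.1) and (E.2) hold. Also,

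$$\delta=\frac{|\operatorname{tr}P(\Sigma_1-\Sigma_2)|}p\ge\frac\vartheta p\Big|\sum_j\omega_j^2\chi_{l(j)}\Big|-\frac{2\vartheta}m\ge\frac\vartheta8 .$$

If all signs equal $1$, the same formula gives $\delta\ge\vartheta/2$.

We may give the rule the variables $W_l$ of every observation in place of the data, since it can simulate the $\varepsilon_j$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use three standard facts:

- $H^2$ is subadditive over products.
- $H^2(f,g)\le\int(f-g)^2/(f+g)\le2H^2(f,g)$.
- If $H^2(f,g)\le1$, every test between the $m$-fold products has average error at least $\frac14(1-H^2/2)^{2m}\ge\frac14e^{-2mH^2}$.

The densities $f_\pm$ of $N(0,(1\pm\vartheta)/2)$ satisfy $H^2(f_+,f_-)=2\{1-(1-\vartheta^2)^{1/4}\}\le\vartheta^2$. Taking all signs equal to $1$ and $\vartheta=cm^{-1/2}$ proves (b).

For (a), let the signs be independent and fair. Given the label of $\mathbf x$, the groups are then independent. In one group, let $Q_\pm$ be the density of the training values given $\chi_l=\pm1$. The posterior mean $\pi$ of $\chi_l$ satisfies

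$$\mathbb E\pi^2=\frac12\int\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\min(1,2n\vartheta^2).$$

Given the training values, the new $W_l$ has density $\{(1+s\pi)f_++(1-s\pi)f_-\}/2$. The two joint laws for this group, corresponding to $s=\pm1$, therefore satisfy

$$H^2\le\mathbb E\pi^2\int\frac{(f_+-f_-)^2}{f_++f_-}\le\min(2\vartheta^2,4n\vartheta^4).$$

Take $\vartheta=c\max\{m^{-1/2},(mn)^{-1/4}\}$, which lies between $c\tau_{m,n}/2$ and $1/2$. Then $mH^2\le4c^4$. The error averaged over the signs is at least $e^{-8c^4}/4$, so the same bound holds for some choice of signs. ∎

#### S2.7 Proof of Proposition 1

The claim for rpDA is Theorem 1(b) with $m=p$.

For ppQDA, the assumptions imply $p/n\to\infty$. Write $\widehat A_i=\alpha_iP+\beta_i(I_p-P)$. Up to the class variance, $\alpha_i$ and $\beta_i$ are chi-squared variables divided by their degrees of freedom, which are $(p-1)(n-1)$ and $n-1$. Hence $\beta_i\to1$ in probability, and $\varrho=\alpha_1/\alpha_2=1+O_{\mathbb P}(\vartheta)$. Expanding,

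$$\widehat Q=\Big[(p-1)\ln\varrho+(1-\varrho)\frac{\|P\mathbf x\|^2}{\alpha_1}\Big]+\Big[\frac{\|P\widehat{\boldsymbol\mu}_1\|^2}{\alpha_1}-\frac{\|P\widehat{\boldsymbol\mu}_2\|^2}{\alpha_2}\Big]-2\mathbf x'P\Big(\frac{\widehat{\boldsymbol\mu}_1}{\alpha_1}-\frac{\widehat{\boldsymbol\mu}_2}{\alpha_2}\Big)+O_{\mathbb P}(1).$$

In either class, $\|P\mathbf x\|^2/\alpha_1=(p-1)\{1+O_{\mathbb P}(\vartheta)\}$, so the first bracket is $O_{\mathbb P}(p\vartheta^2)$. Each term in the second bracket is $(p/n)\{1+O_{\mathbb P}(p^{-1/2})\}$, so that bracket is $O_{\mathbb P}(\sqrt p/n)$. Both brackets are $o_{\mathbb P}(\sqrt{p/n})$.

Given the training data, the third term is centered normal with variance $\{8+o_{\mathbb P}(1)\}p/n$. Thus $\widehat Q/\sqrt{8p/n}$ tends in law to $N(0,1)$ in both classes, and the error tends to $1/2$. ∎
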